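\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{Local Speed Limits of Learning Rules for Principal Component Analysis in Terms of the Number of State Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how many state variables a learning rule for principal component analysis (PCA) needs in order to converge with equal speed from all directions. We consider all time-independent, continuously differentiable rules whose averaged form is affine in the $n\times n$ covariance matrix, which have a linearly stable fixed point, and which deliver the $p$th eigenvector at every such point. Speed is a local notion: one minus the contraction factor of an Euler step, in the worst case over these fixed points and over all covariance matrices with relative eigenvalue gap above $\delta$. The speed $1$ of an exact Newton descent is attainable with
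\[
N_p=\tfrac12 n(n+1)-1-(p-1)(n-p)
\]
variables. With fewer variables the speed is at most $2\sqrt\delta/(1+\sqrt\delta)$. For $p<n$, a momentum rule reaches this value with at most $2pn$ variables, and with $2n-1$ variables for $p=1$. The speed is only $O(\delta)$ with fewer than $(p-1)n/3$ variables, and also for $p=1$ with at most $(2-\eps)n$ variables, if $\eps>0$ is fixed and $n$ is large. No symmetry or network architecture is assumed.
\end{abstract}

\tableofcontents

\section{Introduction}

Neural learning rules for PCA, beginning with \citet{oja}, estimate eigenvectors without storing the covariance matrix. They suffer from a speed-stability problem: the fastest direction limits the learning rate, and the slowest direction then sets the convergence time. The coupled rules of \citet{mk} address this problem by learning the eigenvalue together with the eigenvector. \citet{moeller} derives such rules, for the principal and for an arbitrary eigenpair, from a Newton descent on a Lagrange criterion. With the exact Hessian, all eigenvalues of the Jacobian at the desired fixed point would be $-1$.

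The exact Hessian is unknown, and the derivation eliminates it by assuming that successive eigenvalues $\lambda_i$ are of very different size. The resulting rule for the principal eigenpair has the Jacobian eigenvalue $\lambda_2/\lambda_1-1$, so it is slow if the relative gap is small. This leaves open whether the goal can be reached by a better design. A rule could use further variables for momentum, for other eigenpairs, or for a learned diagonal, low-rank or otherwise compressed Hessian. We answer this question for all such designs at once.

Our restrictions are the following. Rules are time-independent and continuously differentiable, and are analyzed in averaged form near their linearly stable fixed points. Each of these fixed points must deliver the desired eigenvector. The speed $s$ is one minus the worst contraction factor of an Euler step, taken over all directions of the state space, all these fixed points, and all covariance matrices with relative gap above $\delta$. A rule is called \emph{online} if its averaged form is affine in the covariance matrix. For the principal eigenvector, the best speed of an online rule with at most $N$ variables is as follows:
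\begin{center}
\begin{tabular}{ll}
number of variables & best speed\\\hline
$n\le N\le(2-\eps)(n-1)$, where $n\ge1+256/\eps^2$ & between $\delta$ and $512\,\delta/\eps^3$\\
$2n-1\le N\le\frac12n(n+1)-2$ & exactly $2\sqrt\delta/(1+\sqrt\delta)$\\
$N\ge\frac12n(n+1)-1$ & $1$
\end{tabular}
\end{center}
Thus acceleration requires almost a complete second vector. After that, further variables gain nothing in the worst case until there is room for the entire traceless part of the covariance matrix.

For the $p$th eigenvector, the last threshold is exactly $N_p$ (Theorems \ref{thm_arb_limit} and \ref{thm_newton}). For an eigenvector in the middle of the spectrum, this is only about half the size of the covariance matrix. The rule attaining $N_p$ is a local construction which must be started near its fixed point. The threshold between speeds of order $\delta$ and $\sqrt\delta$ is of order $pn$, the memory demand of deflation (Theorem \ref{thm_deflation}). We also treat principal subspaces and, with constants depending on $n$, rules which are arbitrarily nonlinear in the data.

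The square-root rate itself is well known. It is attained by the heavy-ball method \citep{polyak}, which was applied to PCA by \citet{xu}. For quadratic minimization, \citet{ass} bound the rate of stationary linear iterations in terms of the number of previous iterates used, under restrictions on their coefficient matrices. \citet{as} and \citet{ups} prove square-root limits for methods whose coefficients are not adapted to the problem instance. These results do not cover rules which spend variables on learning part of the matrix. \citet{ser} bound the number of matrix-vector products needed for PCA. Their bound holds for algorithms far less regular than ours, but requires a dimension which is large in terms of the gap. Our square-root limit holds in every dimension, even if almost the entire matrix is read in each step. Our starting observation, that a condition linear in the data leaves an affine set of data undetermined, is familiar from elicitation complexity \citep{fk}. The sources of other tools are given where they are used.

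Section \ref{sec_notation} lists the notation and section \ref{sec_approach} defines the class of rules. Section \ref{sec_jacobian} relates the Jacobian of any rule to the exact Hessian. The principal eigenpair is treated in section \ref{sec_principal}, an arbitrary eigenpair in section \ref{sec_arbitrary}, and nonlinear rules in section \ref{sec_nonlinear}. Section \ref{sec_conclusion} concludes. Three lemmata are proved in the appendix.

\section{Notation}\label{sec_notation}

\textbf{Dimensions and scalars:}
\begin{description}\setlength{\itemsep}{0pt}
\item[] $n$: data dimension, $n\ge2$
\item[] $p,q$: first and last index of the desired eigenvectors; $m=q-p+1<n$
\item[] $N$: number of state variables
\item[] $M$: number of linear measurements of the covariance matrix
\item[] $\delta$: relative gap, $0<\delta<1$; $s_\delta=2\sqrt\delta/(1+\sqrt\delta)$
\item[] $N_p=\frac12n(n+1)-1-(p-1)(n-p)$
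\end{description}
\textbf{Matrices:}
\begin{description}\setlength{\itemsep}{0pt}
\item[] $C$: covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and eigenvectors $v_i$
\item[] $V$, $V_\perp$: orthonormal bases of the desired subspace and of its orthogonal complement
\item[] $J$: Jacobian of a rule at a fixed point, $N\times N$
\end{description}
\textbf{Operators:}
\begin{description}\setlength{\itemsep}{0pt}
\item[] $\rho(A)$: spectral radius; $\|A\|$: spectral norm; $\preceq$: semidefinite order
\end{description}

\section{Learning Rules and Their Speed}\label{sec_approach}

The \textbf{desired subspace} is spanned by $v_p,\dots,v_q$. We study principal subspaces ($p=1$, $q=m$) and single eigenvectors ($p=q$). A matrix $C$ is \textbf{admissible} if it is positive definite and
\begin{equation}
\lambda_p<(1-\delta)\lambda_{p-1},\qquad \lambda_{q+1}<(1-\delta)\lambda_q .
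\end{equation}
An inequality is dropped if it refers to a non-existent eigenvalue. The admissible matrices form an open set. As intended for coupled rules, the range of the eigenvalues is not restricted.

A \textbf{learning rule} is a differential equation $\dot z=F(z,C)$ on an $N$-dimensional manifold, together with an output $\Pi(z)$. The manifold need not be connected. The output is an orthogonal projector of rank $m$ and a $C^1$ function of $z$. Near each state we assume the form
\begin{equation}\label{eq_rule}
F(z,C)=f\bigl(z,\cL(z)C\bigr),
\end{equation}
where $\cL(z)$ is a linear map from the symmetric matrices to $\mathbb R^M$, and $f$ and $\cL$ are $C^1$. The rule may depend on $n,p,q,\delta$.

An \textbf{online rule} is one where $F$ is affine in $C$. Replacing $C$ by $xx^T$ for a data vector $x$ then gives an unbiased update. Such a rule has the form \eqref{eq_rule} with $M=N$. The general form also permits nonlinear operations on the measurements, such as the normalization of $Cw$. A discrete iteration $z\mapsto\Phi(z,C)$ is included by setting $F=\Phi-z$.

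An \textbf{attractor} is a fixed point where all eigenvalues of $J$ have negative real part. We only consider \textbf{correct} rules: for each admissible $C$ there is an attractor, and at each attractor $\Pi(z)$ projects onto the desired subspace.

The learning rate is regarded as part of $F$, so it may depend on the state. An Euler step multiplies a small deviation from an attractor by $I+J$. The \textbf{speed} of the rule is
\begin{equation}
s=\inf\bigl(1-\rho(I+J)\bigr),
\end{equation}
where the infimum is over all admissible $C$ and all their attractors. We have $s\le1$, with equality exactly if all eigenvalues of all these Jacobians are $-1$. The rule for the principal eigenpair of \citet{moeller} is an online rule with $N=n+1$ and $s=\delta$. In proofs of upper bounds on $s$ we always assume $s>0$.

\section{Derivation of the General Jacobian}\label{sec_jacobian}

Let $z$ be an attractor for an admissible matrix $C_0$. We call a symmetric matrix $B$ a \emph{blind direction} if $\cL(z)B=0$. The blind directions form a subspace of codimension at most $M$. Fix one and put $C(t)=C_0+tB$. With $V$ and $V_\perp$ taken from $C_0$, define an operator on $(n-m)\times m$ matrices by
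\begin{equation}
\cH(t)X=V_\perp^TC(t)V_\perp X-XV^TC(t)V .
\end{equation}
This is the Hessian of the PCA criterion with respect to the subspace. For $m=1$ it is the restriction of $C-\lambda_pI$ to $v_p^\perp$, the non-constant block of the transformed Hessian in \citet{moeller}. Because of the gap, $\cH(0)$ is invertible.

The following proposition says that every rule inherits the singularities of the exact Hessian, even those at inadmissible or complex values of $t$.

\begin{proposition}\label{prop}
For a correct rule with speed $s>0$, the following holds.
\begin{enumerate}
\item[(a)] $V_\perp^TBV=0$.
\item[(b)] The state $z$ is a fixed point for all $C(t)$, and its Jacobian $J(t)$ is affine in $t$. If $C(t)$ is admissible on an interval containing $0$, then $\rho(I+J(t))\le1-s$ on the closure of this interval.
\item[(c)] For all complex $t$, $\dim\ker J(t)\ge\dim\ker\cH(t)$.
\end{enumerate}
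\end{proposition}

\begin{proof}
The arguments $(z,y)$ of $f$ in \eqref{eq_rule}, where $y=\cL(z)C(t)$, do not depend on $t$. So $z$ remains a fixed point, the partial derivatives $f_z$ and $f_y$ are constant, and
\[
J(t)\xi=f_z\xi+f_y\bigl(D\cL(z)[\xi]\bigr)C(t)
\]
is affine in $t$. Consider the set of $t$ in the given interval for which $z$ is an attractor. It is open and contains $0$. By the definition of $s$ it equals the set where $\rho(I+J(t))\le1-s$, so it is also closed in the interval. This proves (b). For small $t$, correctness shows that the range of $V$ is invariant under $C(t)$, which gives (a).

For (c), fix a small real $t$ and let $E=V_\perp YV^T+VY^TV_\perp^T$. By the implicit function theorem, $z$ continues to an attractor $z(h)$ for $C(t)+hE$, with
\[
z'(0)=-J(t)^{-1}SY,\qquad SY:=f_y\,\cL(z)E .
\]
The projector $\Pi(z(h))$ commutes with $C(t)+hE$. We differentiate this relation at $h=0$ and multiply by $V_\perp^T$ from the left and by $V$ from the right. This gives $\cH(t)Rz'(0)=-Y$, where $R\xi:=V_\perp^T\,D\Pi(z)[\xi]\,V$. Therefore
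\begin{equation}\label{eq_identity}
R\,J(t)^{-1}S=\cH(t)^{-1}
\end{equation}
for all small real $t$, with $R$ and $S$ independent of $t$.

Write $J(t)=J(0)(I-tG)$, $\cH(t)=\cH(0)(I-tK)$ and $S'=J(0)^{-1}S$. Comparing power series in \eqref{eq_identity} gives $RG^kS'=K^k\cH(0)^{-1}$ for all $k\ge0$. Let $\mathcal X$ be the complex span of the ranges of all $G^kS'$. It is invariant under $G$. On $\mathcal X$, the map $R$ is surjective and satisfies $RG=KR$. For any complex $t$, it therefore maps $\mathcal X/(I-tG)\mathcal X$ onto the cokernel of $I-tK$. Kernel and cokernel of an endomorphism have the same dimension, so
\[
\dim\ker(I-tG)\ge\dim\ker\bigl((I-tG)|_{\mathcal X}\bigr)\ge\dim\ker(I-tK).\qedhere
\]
\end{proof}

All speed limits below follow one plan. We choose $C_0$, find a blind direction by counting dimensions, and locate a singularity of $\cH(t)$ close to the admissible interval. Lemma \ref{lem_bernstein} or Lemma \ref{lem_phase} then bounds $s$.

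\section{Principal Eigenpair}\label{sec_principal}

We treat the $m$-dimensional principal subspace, since it is needed again in section \ref{sec_deflation}. The principal eigenpair is the case $m=1$. We abbreviate $d=m(n-m)$.

\subsection{Learning Rules}

The following is a coupled form of the heavy-ball method. The state consists of $n\times m$ matrices $W,U$ with $W^TW=I$ and $W^TU=0$, and of a symmetric positive definite $m\times m$ matrix $L$ of Lagrange multipliers. We identify $(W,U,L)$ with $(WO,UO,O^TLO)$ for orthogonal $O$, which leaves $2d+\frac12m(m+1)$ variables. The output is $WW^T$, and the rule is
\begin{equation}\label{eq_momentum}
\begin{aligned}
\dot W&=\beta U+\gamma(I-WW^T)CWL^{-1},\\
\dot U&=\dot W-U-W\dot W^TU,\\
\dot L&=W^TCW-L .
\end{aligned}
\end{equation}
It is affine in $C$, preserves the constraints, and respects the identification. Omitting $U$ and its equation gives a rule without momentum.

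A third rule stores a traceless symmetric matrix $Z$ with $\lambda_m(Z)>\lambda_{m+1}(Z)$ and outputs its principal subspace:
\begin{equation}\label{eq_store}
\dot Z=C-\tfrac1n(\tr C)I-Z .
\end{equation}

\subsection{Stability Analysis}

\begin{theorem}\label{thm_rules}
There are correct online rules for the $m$-dimensional principal subspace with
\begin{enumerate}
\item[(a)] $d+\frac12m(m+1)$ variables and speed $2\delta/(1+\delta)$,
\item[(b)] $2d+\frac12m(m+1)$ variables and speed $s_\delta$,
\item[(c)] $\frac12n(n+1)-1$ variables and speed $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In \eqref{eq_momentum} we have $W^T\dot W=0$, so a fixed point modulo the identification has $\dot W=\dot U=\dot L=0$. Hence $U=0$, the range of $W$ is invariant under $C$, and $L=W^TCW$. We may take the columns of $W$ to be eigenvectors.

In the linearization, the deviations of $L$ contribute a block $-I$. The remainder splits into $2\times2$ blocks, one for each eigenvector $v_i$ in $W$ and each eigenvector $v_j$ outside. With $a=1-\lambda_j/\lambda_i$, the block $J_{ij}$ satisfies
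\[
I+J_{ij}=\begin{pmatrix}1-\gamma a&\beta\\-\gamma a&\beta\end{pmatrix},\qquad \det J_{ij}=\gamma a .
\]
For $\gamma>0$, an attractor needs $a>0$ in all blocks, which singles out the principal subspace. There $\delta<a<1$.

Put $r=1-s_\delta$, $\beta=r^2$ and $\gamma=(1+r)^2$, so that $\gamma\delta=(1-r)^2$. The matrix $I+J_{ij}$ has determinant $r^2$ and trace in $(-2r,2r)$. Its eigenvalues therefore have modulus $r$, which proves (b). Without $U$, the blocks of $I+J$ are the scalars $1-\gamma a$, and $\gamma=2/(1+\delta)$ gives (a). Rule \eqref{eq_store} has $J=-I$, which gives (c).
\end{proof}

\subsection{Speed Limit Below the Size of the Covariance Matrix}

\begin{theorem}\label{thm_sqrt}
Consider a correct rule for the $m$-dimensional principal subspace, with any number of state variables.
\begin{enumerate}
\item[(a)] If $M<\frac12n(n+1)-\frac12m(m+1)$, then $s\le s_\delta$.
\item[(b)] If $M<\frac12n(n+1)-1$, then $s\le4\sqrt\delta$.
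\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $C_0=\diag(I_m,cI_{n-m})$ with $c=(1-\delta)/2$. The symmetric matrices with vanishing upper left block form a space of dimension above $M$, so one of them is a blind direction $B\ne0$. By Proposition \ref{prop}(a), $B=\diag(0,B_2)$. Choose sign and scale such that $\lambda_{\max}(B_2)=\|B_2\|=c$. Then $C(t)$ is admissible for $|t|<1$, and $\cH(t)$ is singular at $t=(1+\delta)/(1-\delta)$. Proposition \ref{prop} and Lemma \ref{lem_bernstein} give $s\le s_\delta$.

(b) We may assume $\delta<1/4$. Let $C_0=\diag(I_m,\frac34I_{n-m})$. The blind directions have dimension at least $2$, so there is one of the form $B=\diag(B_1,B_2)\ne0$ with $\tr B_1=0$. Since $\lambda_{\min}(\pm B_1)\le0$, we can choose the sign of $B$ such that
\[
g=\lambda_{\max}(B_2)-\lambda_{\min}(B_1)
\]
is positive and at least $\|B_2\|$. Scale $B$ to $g=1/4$.

For $0\le t\le1$, the lower block of $C(t)$ has eigenvalues of at least $1/2$. The smallest eigenvalue of the upper block is at most $1$ and exceeds the largest of the lower block by $(1-t)/4$. So $C(t)$ is admissible for $0\le t<1-4\delta$, and $\cH(1)$ is singular. The affine map from $[0,1-4\delta]$ onto $[-1,1]$ sends $1$ to $(1+4\delta)/(1-4\delta)$. Lemma \ref{lem_bernstein} gives $s\le s_{4\delta}\le4\sqrt\delta$.
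\end{proof}

\subsection{Speed Limit Below Two Weight Vectors}

So far we only used that $J(t)$ becomes singular. We now use the dimension of its kernel to show that momentum cannot be compressed by a constant factor.

\begin{theorem}\label{thm_two}
Let $0<\eps\le1$. A correct rule for the $m$-dimensional principal subspace with
\[
N\le(2-\eps)\,m(n-m)\qquad\text{and}\qquad M+1\le\eps^2(n-m)^2/128
\]
has speed $s\le512\,\delta/\eps^3$. For online rules, the second condition follows from the first if $n-m\ge256\,m/\eps^2$.
\end{theorem}

\begin{proof}
Put $\eta=\eps/8$. The bound is trivial unless $\delta<\eta$. Let $C_0=\diag(I_m,(1-\eta)I_{n-m})$. We apply Lemma \ref{lem_extreme} to the space of all $B_2$ for which $\diag(0,B_2)$ is blind. It provides a matrix $A$ with $0\preceq A\preceq I$ such that $\diag(0,A-\eta I)$ is blind and
\[
\operatorname{rank}A\le\eta(n-m)+\sqrt{2M+2}\le\tfrac14\eps(n-m).
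\]
We parametrize the corresponding line such that it passes through $C_0$ at $t=1$:
\[
C(t)=\diag\bigl(I_m,\;I-A(t)\bigr),\qquad A(t)=(1-t)A+t\eta I .
\]
For $\delta/\eta<t\le1$, the eigenvalues of $A(t)$ lie in $(\delta,1)$, so $C(t)$ is admissible. Since $\cH(0)X=-AX$, Proposition \ref{prop}(c) shows that $\mu=\dim\ker J(0)$ is at least $(1-\eps/4)d$. Hence $2\mu-N\ge\eps d/2$ and $N/(2\mu-N)\le4/\eps$. Lemma \ref{lem_phase} with $\tau=\delta/\eta$ gives
\[
s\le4\cdot\frac{8\delta}{\eps}\cdot\frac{16}{\eps^2}.
\]
The last statement follows from $M+1=N+1\le2d$.
\end{proof}

For $m=1$, Theorems \ref{thm_rules}--\ref{thm_two} give the table in the introduction. For $n\ge257$ we can also take $\eps=16/\sqrt{n-1}$. An online rule with at most $2(n-1)-16\sqrt{n-1}$ variables then has speed at most $n^{3/2}\delta/8$, which is still linear in the gap.

\section{Arbitrary Eigenpair}\label{sec_arbitrary}

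We now estimate a single eigenvector $v_p$. Matrices of size $n\times n$ are partitioned into blocks of sizes $p-1$, $1$ and $n-p$.

\subsection{Speed Limit}

\begin{theorem}\label{thm_arb_limit}
Let $1\le p\le n$. A correct rule for the $p$th eigenvector with $M<N_p$ has speed $s\le s_\delta$. In particular, this holds for every correct online rule with fewer than $N_p$ variables.
\end{theorem}

\begin{proof}
Let
\[
C_0=I+\diag\bigl(aI_{p-1},\,0,\,-bI_{n-p}\bigr),\qquad b=\frac{1+\delta}2,\quad a=\frac b{1-\delta}.
\]
Consider the symmetric matrices whose $(p,p)$ entry and whose $(p-1)\times(n-p)$ corner block vanish. They form a space of dimension $N_p$, so it contains a blind direction $B\ne0$. By Proposition \ref{prop}(a), $B=\diag(B_+,0,B_-)$. Hence
\[
\cH(t)=\diag(aI,-bI)\,(I+tK),\qquad K=\diag(B_+/a,\,-B_-/b).
\]
The matrix $K$ is symmetric. Choose sign and scale of $B$ such that
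\[
-\lambda_{\min}(K)=\|K\|=(1-\delta)/(1+\delta).
\]
For $|t|<1$, the eigenvalues of $I+tK$ lie in $(\delta/b,1/b)$. The upper block of $C(t)$ then has eigenvalues in $\bigl(\frac1{1-\delta},1+\frac1{1-\delta}\bigr)$ and the lower block in $(0,1-\delta)$, so $C(t)$ is admissible. At $t=(1+\delta)/(1-\delta)$, $\cH(t)$ is singular. Proposition \ref{prop} and Lemma \ref{lem_bernstein} give the claim.
\end{proof}

\subsection{Inverse Hessian}

We now show that $N_p$ variables suffice for speed $1$. In a suitable basis, an indefinite Hessian is block antitriangular \citep[compare][]{mvd}. Ignoring its entries on one side of the antidiagonal only introduces a nilpotent error. The number of ignored entries is the one known from spaces of nilpotent self-adjoint operators \citep{dsp}. What we need in addition is a rule which learns the basis without surplus variables, and again with a nilpotent error.

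Let $\nu=\min(p-1,n-p)$. We assign to the indices $1,\dots,n-1$ the weights
\[
(\omega_1,\dots,\omega_{n-1})=(-\nu,\dots,-1,0,\dots,0,1,\dots,\nu).
\]
If $\omega_i\ne0$, let $i^*$ be the index of weight $-\omega_i$ and put $\Omega_{ii^*}=1$. If $\omega_i=0$, let $i^*=i$, and put $\Omega_{ii}=1$ for $p-1>n-p$ and $\Omega_{ii}=-1$ otherwise. All other entries of $\Omega$ are zero. Then $\Omega$ is symmetric, $\Omega^2=I$, and $\Omega$ has $p-1$ positive and $n-p$ negative eigenvalues.

Position $\{i,j\}$ of a symmetric $(n-1)\times(n-1)$ matrix has the \emph{level} $\omega_i+\omega_j$. We write $[A]$ for the matrix obtained by setting the entries of negative level to zero. Positive and negative levels occur equally often, so the number of positions of negative level is
\begin{equation}\label{eq_count}
\frac12\left(\binom n2-\nu-\binom{n-2\nu}2\right)=\nu(n-1-\nu)=(p-1)(n-p).
\end{equation}

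Let $\cS$ be spanned by the matrix units $E_{ij}$ with $i\le j$ and $\omega_i+\omega_j\le0$. Since the weights are non-decreasing, $\cS$ is closed under multiplication. The map
\[
\cM X=X^T\Omega+\Omega X
\]
sends $E_{ij}$ to $\pm(E_{kj}+E_{jk})$ with $k=i^*$. The conditions on $(i,j)$ are equivalent to $\omega_k+\omega_j\ge0$ and $\omega_k\ge\omega_j$, with $k\le j$ if both weights are zero. So every position of non-negative level is obtained exactly once. Thus $\cM$ is a bijection from $\cS$ onto the symmetric matrices with $A=[A]$. By \eqref{eq_count},
\[
(n-1)+\dim\cS=N_p .
\]

\subsection{Newton Descent}

Fix an invertible $n\times n$ matrix $(w_0\;\,Q_0)$ with first column $w_0$; we call it a \emph{chart}. The state consists of $y\in\mathbb R^{n-1}$ and $X\in\cS$ with $I+X$ invertible. We put
\[
w=w_0+Q_0y,\qquad Q=Q_0(I+X),\qquad l=\frac{w^TCw}{w^Tw}.
\]
The matrix $(w\;\,Q)$ is invertible. The scalar $l$ is not a state variable; it is linear in $C$. The output is the projector onto $w$, and the rule is
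\begin{equation}\label{eq_newton}
\begin{aligned}
\dot w&=-Q\Omega Q^T(Cw-lw),\\
\dot Q&=Q\,\cM^{-1}\Bigl(\Omega-\bigl[Q^T(C-lI)Q\bigr]\Bigr).
\end{aligned}
\end{equation}
The first equation is a Newton descent with $Q\Omega Q^T$ as approximated inverse Hessian. Since $\cS$ is closed under multiplication, \eqref{eq_newton} defines a vector field in $(y,X)$. It is affine in $C$. As state manifold we take the disjoint union over all charts with rational entries.

\subsection{Stability Analysis}

\begin{theorem}\label{thm_newton}
For $1\le p\le n$ and every $\delta$, rule \eqref{eq_newton} is a correct online rule for the $p$th eigenvector with $N_p$ variables and speed $1$.
\end{theorem}

\begin{proof}
At a fixed point, $Cw-lw$ is orthogonal to $w$ and to the columns of $Q$, so $Cw=lw$. Moreover
\[
Q^T(C-lI)Q=\Omega+D,
\]
where $D$ only has entries of negative level. The entry $(\Omega D)_{ij}=\pm D_{i^*j}$ vanishes unless $\omega_j<\omega_i$, so $\Omega D$ is nilpotent. Hence $\Omega+tD$ is invertible for all real $t$, and $\Omega+D$ has the inertia of $\Omega$. The matrix $C-lI$ is congruent to $\diag(0,\Omega+D)$. Therefore $l$ is a simple eigenvalue with exactly $p-1$ eigenvalues above it, and $w$ is parallel to $v_p$.

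We write small deviations of $w$ and $Q$ as $Q\xi$ and $QY$ with $Y\in\cS$. The Rayleigh quotient $l$ is stationary at an eigenvector, and the residual $Cw-lw$ vanishes. The linearization is therefore
\[
\dot\xi=-\xi-\Omega D\xi,\qquad \dot Y=-Y-\cM^{-1}\bigl[Y^TD+DY\bigr].
\]
For $Y=E_{ij}$, the matrix $\cM Y$ has level $\omega_j-\omega_i$. The matrix $Y^TD+DY$ only has entries at positions $\{k,j\}$ with $\omega_k+\omega_i<0$, and these have strictly lower level. So $Y\mapsto\cM^{-1}[Y^TD+DY]$ is nilpotent, as is $\Omega D$. All eigenvalues of $J$ are $-1$.

It remains to find a fixed point for a given admissible $C$. By Sylvester's law of inertia, there is a real chart with $w_0=v_p$ and $Q_0^T(C-\lambda_pI)Q_0=\Omega$. In this chart, $(y,X)=(0,0)$ is a fixed point with invertible Jacobian. By the implicit function theorem, it persists in all nearby charts, including rational ones.
\end{proof}

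The theorem shows that the threshold in Theorem \ref{thm_arb_limit} is exact. It does not say how a suitable chart is found from a distant initial state.

\subsection{Relation to Deflation}\label{sec_deflation}

Deflation and the multi-stage rule of \citet{moeller} keep all preceding eigenvectors and thus about $pn$ variables. For small gaps, this order of magnitude is necessary and sufficient for acceleration.

\begin{theorem}\label{thm_deflation}
Let $2\le p\le n$, and consider correct rules for the $p$th eigenvector.
\begin{enumerate}
\item[(a)] If $M<(p-1)(n-p)$, then $s\le2\delta$.
\item[(b)] If $M<\frac12p(p-1)$, then $s\le0$.
\item[(c)] If $p<n$, there is an online rule with $2p(n-p)+\frac12p(p+1)\le2pn$ variables and speed $s_\delta$.
\end{enumerate}
In particular, every correct online rule with fewer than $(p-1)n/3$ variables has speed at most $2\delta$.
\end{theorem}

\begin{proof}
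(a) We may assume $\delta<1/2$. Let $1/2<c<1-\delta$ and $C_0=\diag(c^{-1}I,1,cI)$. There is a blind direction $B\ne0$ whose only non-zero blocks are the $(p-1)\times(n-p)$ corner block and its transpose. Scale it to $\|B\|=1$. By a singular value decomposition of this block, $C(t)$ splits into constant diagonal entries and blocks
\[
\begin{pmatrix}c^{-1}&t\sigma\\t\sigma&c\end{pmatrix},\qquad0<\sigma\le1,
\]
where $\sigma=1$ occurs. For $|t|<1$, such a block has one eigenvalue in $[c^{-1},c^{-1}+c)$ and one in $(0,c]$. So $C(t)$ is admissible. The block with $\sigma=1$ has the eigenvalue $1$ at the \emph{imaginary} parameter $t=\mathrm i(1-c)/\sqrt c$, and $\cH(t)$ is singular there. Proposition \ref{prop} and Lemma \ref{lem_bernstein} give $s\le(1-c)/\sqrt c$. Letting $c\to1-\delta$ gives $s\le\delta/\sqrt{1-\delta}\le2\delta$.

(b) Let $h=\delta/(1-\delta)$, $a>h$ and $C_0=\diag\bigl((1+a)I,1,\frac{1-\delta}2I\bigr)$. There is a blind direction $B\ne0$ supported in the upper block. Scale it to $-\lambda_{\min}(B)=\|B\|=a-h$. Then $C(t)$ is admissible for $|t|<1$, and $\cH(t)$ is singular at $t=a/(a-h)$. As $a\to\infty$, this point tends to $1$, so Lemma \ref{lem_bernstein} excludes every positive speed.

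(c) Use \eqref{eq_momentum} with $m=p$, restricted to the open set where the smallest eigenvalue of $L$ is simple. If $u$ is the corresponding eigenvector of $L$, output the projector onto $Wu$. The claim follows from the proof of Theorem \ref{thm_rules}(b).

Finally, $(p-1)n/3$ is a convex combination of the thresholds in (a) and (b), with coefficients $1/3$ and $2/3$.
\end{proof}

Part (b) depends on the unrestricted range of the eigenvalues, whereas part (a) only uses matrices with $\lambda_1<3\lambda_p$.

\section{Rules Which Are Nonlinear in the Data}\label{sec_nonlinear}

A general stochastic approximation scheme has the averaged form $\dot z=\mathrm E\,g(z,x)$. We assume that $g$ is $C^1$ in $z$, but allow any dependence on the data vector $x$. The averaged form now depends on the distribution of $x$ and not only on $C$. We define correctness and speed as before, over all finitely supported distributions with zero mean and admissible covariance matrix.

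\begin{theorem}
Consider a correct scheme of this kind for the $p$th eigenvector, with $N$ variables.
\begin{enumerate}
\item[(a)] If $N<N_p$, then $s\le2\sqrt{10n\delta}$.
\item[(b)] If $N<(p-1)(n-p)$, then $s\le20n\delta$.
\item[(c)] If $p=1$, $0<\eps\le1$, $n\ge1+256/\eps^2$ and $N\le(2-\eps)(n-1)$, then $s\le5120\,n\delta/\eps^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta'=10n\delta$. All bounds are trivial unless $\delta'<1/2$. With the unit vectors $e_i$, every symmetric matrix $A$ can be written as
\[
A=\sum_{i<j}\sum_{\pm}\frac12\Bigl(\frac1{2n}\pm A_{ij}\Bigr)(e_i\pm e_j)(e_i\pm e_j)^T+\sum_i\Bigl(A_{ii}-\frac{n-1}{2n}\Bigr)e_ie_i^T .
\]
If $\|A-I\|\le1/(2n)$, the coefficients are non-negative and their sum is at most $2n$. For each term $c\,uu^T$, put mass $c/(4n)$ on each of $\pm\sqrt{2n}\,u$, and put the remaining mass on $0$. This is a distribution $P_A$ with zero mean and covariance matrix $A$, and it is affine in $A$.

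Let $\mathcal U$ be the open set of matrices $C$ which are admissible for the gap $\delta'$ and have $\lambda_1<3$ and $\lambda_p>1/2$. For $C\in\mathcal U$, put $A=I+(C-I)/(4n)$. Then $\|A-I\|<1/(2n)$, and $A$ has the same eigenvectors as $C$. Its eigenvalues are below $5/4$, and the gaps next to its $p$th eigenvalue exceed $\delta'/(8n)$. So $A$ is admissible for the gap $\delta$.

Averaging $g$ over $P_A$ therefore gives an online rule in $C$ which, on $\mathcal U$, is correct and has speed at least $s$. The proofs of Theorems \ref{thm_arb_limit}, \ref{thm_deflation}(a) and \ref{thm_two}, applied with the gap $\delta'$, use correctness and speed only on $\mathcal U$. They give the three bounds.
\end{proof}

\section{Conclusions and Future Work}\label{sec_conclusion}

Among correct, time-independent, continuously differentiable online rules, equal local speed from all directions requires exactly $N_p$ variables. The dependence of coupled PCA rules on the eigenvalue gap is therefore not caused by a poor approximation of the Hessian. For large $n$, the coupled rule for the principal eigenpair is within a constant factor of the best rule of its size. With a momentum vector, a coupled rule is exactly optimal among all online rules with fewer than $\frac12n(n+1)-1$ variables.

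These are worst-case statements about the averaged dynamics near attractors. They do not account for sampling noise, and additional variables may well help for special spectra. They also do not cover time-dependent methods such as the Lanczos iteration, or methods which are not differentiable at their fixed points.

We have not determined the exact speed for $n\le N<2n-1$, nor the constant in the threshold of order $pn$. It is open whether the factors $n$ in section \ref{sec_nonlinear} are necessary. It is also open whether speed $1$ for an interior eigenvector can be reached with $N_p$ variables by a rule which converges from almost every initial state.

\appendix
\section{Lemmata}

\subsection{Singular Points of Affine Matrix Families}

The first lemma is the classical Chebyshev argument, applied to traces. For complex $t$, let $\phi(t)=\max_\pm|t\pm\sqrt{t^2-1}|$. Bernstein's inequality states that a polynomial $P$ of degree at most $k$ satisfies $|P(t)|\le\phi(t)^k\max_{[-1,1]}|P|$ for all complex $t$ \citep[see][]{ransford}.

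\begin{lemma}\label{lem_bernstein}
Let $J(t)$ be an affine family of $N\times N$ matrices with $\rho(I+J(t))\le1-s$ on $[-1,1]$. If $J(t_0)$ is singular for a complex $t_0$, then $s\le1-1/\phi(t_0)$. In particular, $s\le s_\delta$ for $t_0=(1+\delta)/(1-\delta)$, and $s\le y$ for $t_0=\mathrm iy$ with $y>0$.
\end{lemma}

\begin{proof}
The polynomial $P_k(t)=\tr\bigl((I+J(t))^k\bigr)$ has degree at most $k$ and is bounded by $N(1-s)^k$ on $[-1,1]$. Hence $|P_k(t_0)|\le N\bigl((1-s)\phi(t_0)\bigr)^k$. Let $\zeta_j$ be the eigenvalues of $I+J(t_0)$. One of them is $1$, so
\[
\sum_{k\ge0}P_k(t_0)x^k=\sum_j(1-\zeta_jx)^{-1}
\]
has a pole at $x=1$. This forces $(1-s)\phi(t_0)\ge1$. In the two special cases, $1/\phi(t_0)$ equals $(1-\sqrt\delta)/(1+\sqrt\delta)$ and $\sqrt{1+y^2}-y\ge1-y$, respectively.
\end{proof}

The second lemma is a quantitative form of a familiar fact about root loci: a feedback loop of rank one can send at most two poles to infinity without losing stability.

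\begin{lemma}\label{lem_phase}
Let $J(t)$ be an affine family of real $N\times N$ matrices with $\rho(I+J(t))\le1-s<1$ on $[\tau,1]$, where $0<\tau<1$. If $\mu=\dim\ker J(0)>N/2$, then
\[
s\le4\tau\Bigl(\frac N{2\mu-N}\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Write $-J(t)=D_0+tD_1$. For $g=1/t\in[1,1/\tau]$, the eigenvalues $\alpha_j(g)$ of $D_1+gD_0=-J(t)/t$ have positive real part. For $\omega>0$, the sum of principal arguments
\[
\Theta(g)=\sum_j\arg\bigl(\mathrm i\omega+\alpha_j(g)\bigr)
\]
is therefore a continuous argument of $\det(\mathrm i\omega I+D_1+gD_0)$. This determinant is a polynomial in $g$ of degree at most $\operatorname{rank}D_0=N-\mu$, without zeros on the interval. The argument of each linear factor changes by at most $\pi$, so
\begin{equation}\label{eq_phase}
\Theta(1)-\Theta(1/\tau)\le\pi(N-\mu).
\end{equation}

At $g=1$, the points $\mathrm i\omega+\alpha_j$ lie in the unit disc centered at $1+\mathrm i\omega$. This disc touches the imaginary axis and is seen from the origin under the angle $2\arctan(1/\omega)$. Hence $\Theta(1)\ge N(\pi/2-2/\omega)$.

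At $g=1/\tau$, we have $\operatorname{Re}\alpha_j\ge b:=s/\tau$. For $\omega=0$, the sum of the arguments vanishes, since the matrix is real. The derivative of each term with respect to $\omega$ is $\operatorname{Re}\alpha_j/|\mathrm i\omega+\alpha_j|^2\le1/b$. Hence $\Theta(1/\tau)\le N\omega/b$.

We insert both estimates into \eqref{eq_phase} and choose $\omega=\sqrt{2b}$:
\[
\frac{\pi(2\mu-N)}{2N}\le\frac2\omega+\frac\omega b=\sqrt{\frac8b}.
\]
The claim follows from $32/\pi^2<4$.
\end{proof}

\subsection{Matrices of Low Rank}

The last lemma is the extreme-point argument of \citet{barvinok} and \citet{pataki}.

\begin{lemma}\label{lem_extreme}
Let $\mathcal B$ be a subspace of codimension at most $M$ in the symmetric $k\times k$ matrices, and let $0<\eta<1$. There is $A\in\eta I+\mathcal B$ with $0\preceq A\preceq I$ and $\operatorname{rank}A\le\eta k+\sqrt{2M+2}$.
\end{lemma}

\begin{proof}
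Let $A$ be an extreme point of the non-empty compact convex set
\[
\{A\in\eta I+\mathcal B:\ 0\preceq A\preceq I,\ \tr A=\eta k\}.
\]
Suppose $A$ has $h$ eigenvalues in $(0,1)$. The symmetric matrices supported on the span of the corresponding eigenvectors form a space of dimension $h(h+1)/2$. If this dimension exceeded $M+1$, the space would contain a non-zero traceless element of $\mathcal B$. Small multiples of it could be added to $A$ with either sign, contradicting extremality. So $h\le\sqrt{2M+2}$. By the trace condition, at most $\eta k$ eigenvalues are equal to $1$.
\end{proof}

\end{document}
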